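\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short proof of the optimality of barrier dividends under Chapter 11
bankruptcy with a log-convex L\'evy tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Yu and Zhou studied De Finetti's dividend problem for a spectrally negative
L\'evy surplus that alternates between solvency and Chapter 11 reorganization.
They showed that a barrier strategy is optimal when the L\'evy measure of the
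solvent regime has a log-convex tail and one further condition holds. We give a
short proof that keeps the log-convexity assumption and drops the further
condition. It rests on two observations. The candidate value is a concave function
of a harmonic function. Also, paying dividends in instalments of a fixed size
reduces both the valuation of a barrier and the verification step to one
telescoping sum. No generator, HJB equation or It\^o formula is used.
\end{abstract}

\noindent\textbf{AMS}: 60G51, 91G05, 93E20

\section{Introduction}

De Finetti's problem asks how a company should distribute its surplus so as to
maximize the expected present value (PV) of dividends. For a spectrally negative
L\'evy surplus, \citet{APP07} expressed the value of a barrier strategy through
the scale function, and \citet{Loe08} tied its optimality to the shape of that
function. \citet{LR10} showed that a log-convex tail of the L\'evy measure gives
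the required shape. Under the same assumption, \citet{Ren19} treated Parisian ruin
with exponential delays.

Chapter 11 bankruptcy gives a distressed company time to reorganize. Building on
the models of \citet{BCS07} and \citet{LLTZ20}, \citet{WYZ} added this feature to
the dividend problem. A company whose surplus becomes negative follows different
dynamics, and must reach a safety level $c>0$ within an exponential grace period.
No dividend may leave the surplus below $c$. Their main result, Theorem 3.2, says
that an explicit barrier is optimal under two hypotheses. The first is that the
L\'evy measure of the solvent regime has a log-convex tail. The second, in the
notation of Section \ref{sec:model}, is
\begin{equation}\label{extra}
\psi(\widetilde\Phi_{q+\lambda})\ge q\qquad\text{or}\qquad W(0)=0 .
\end{equation}
Their proof is the only one that we know. It values barrier strategies by a
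perturbation argument, establishes the regularity needed to apply the generator,
checks a pair of HJB inequalities, and applies the Meyer--It\^o formula across the
regime switches.

We prove the same conclusion, for all initial states, under the first hypothesis
alone. Let $\ell$ be the harmonic function of the model and $v$ the value of the
candidate barrier. At every point, $v$ is touched from above by a function
$\alpha\ell+\beta$ with $\alpha,\beta\ge0$, and so $v$ is superharmonic. To compare
$v$ with an arbitrary strategy, we pay an instalment $\eps$ whenever the cumulative
dividends of that strategy pass a multiple of $\eps$. Between instalments the
surplus is uncontrolled, so optional stopping is enough. For a barrier, the same
computation is an identity and gives its value. Besides standard fluctuation
theory we use only the log-convexity theorem of \citet{LR10}, which \citet{WYZ}
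also quote. The appendix gives a short proof of that theorem too.

Several ingredients have antecedents. The function $\ell$ and the candidate barrier
are those of \citet{WYZ}, and Lemma \ref{lem:shape} shortens their Lemmas 3.1--3.3.
The touching argument is a global form of the comparison of two barriers that
\citet[Theorem 2]{Loe08} carries out inside the generator. The link between
concavity and excessivity is classical for diffusions; see \citet{DK03}.
Verification through supermartingales and lump-sum approximation appears in
\citet[Section 4]{APP15}, and small lump sums are used to value a barrier in
\citet{RZ07}. We discretize the amount paid rather than time. This keeps every
instalment above the safety level, so that $v$ need not be monotone below it or
continuous at zero.

Section \ref{sec:model} describes the model and computes the expected PV of a
barrier strategy. Section \ref{sec:ver} identifies the best barrier and proves its
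optimality. Section \ref{sec:ex} solves an example in which \eqref{extra} fails.

\section{The Dividend Problem under Chapter 11 Bankruptcy}\label{sec:model}

\subsection{Problem formulation}

Let $X$ and $\widetilde X$ be spectrally negative L\'evy processes with respect to
a filtration $(\mathcal F_t)$ satisfying the usual conditions. We assume that $X$
does not have monotone paths and that $-\widetilde X$ is not a subordinator. Fix a
discount rate $q>0$, a bankruptcy rate $\lambda>0$ and a safety level $c>0$. A
dividend strategy is an adapted, non-decreasing, right-continuous process $D$ with
$D(0-)=0$.

\begin{definition}
The surplus $U$ alternates between solvent and insolvent periods.
\begin{itemize}
\item In a solvent period, $\dd U=\dd X-\dd D$. The period ends at the first
passage time below $0$.
\item In an insolvent period, $\dd U=\dd\widetilde X$. The period ends when $U$
reaches $c$.
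\end{itemize}
The strategy is \emph{admissible} if $\dd D$ is carried by the solvent times $t$
with $U(t)\ge c$.
\end{definition}

\citet{WYZ} use left-continuous controls and ignore attempted payments that
violate the constraint. The right-continuous version of the dividends actually
paid under any of their controls is admissible in the above sense.

Each insolvent period comes with an exponential grace time of rate $\lambda$.
These times are independent of each other and of $\mathcal F_\infty$. Bankruptcy
occurs at the first time $T_D$ at which an insolvent period outlasts its grace
time. The aim is to maximize
\[
V_D(x)=\E_{x,0}\int_{[0,T_D)}\e^{-qt}\,\dd D(t)\quad(x>0),\qquad
\widetilde V_D(x)=\E_{x,1}\int_{[0,T_D)}\e^{-qt}\,\dd D(t)\quad(x<c).
\]
Here $x$ is the initial surplus, and the index $0$ or $1$ marks a solvent or an
insolvent start. The \emph{barrier strategy} $D_d$, $d\ge c$, reflects $U$ at $d$
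in each solvent period. Throughout, a term discounted from an infinite time is
zero.

\subsection{Preliminaries on scale functions}

Write $\mathbb P_x$ and $\E_x$ when $X(0)=x$. The Laplace exponent of $X$ is
\[
\psi(s)=\gamma s+\tfrac12\sigma^2s^2+
\int_0^\infty\big(\e^{-sz}-1+sz\mathbf 1_{\{z\le1\}}\big)\,\upsilon(\dd z),
\]
and that of $\widetilde X$ is $\widetilde\psi$. Let $\Phi$ and
$\theta=\widetilde\Phi_{q+\lambda}$ be the positive roots of $\psi(\Phi)=q$ and
$\widetilde\psi(\theta)=q+\lambda$. Put $\kappa=\psi(\theta)-q$, so that $\kappa>0$
exactly when $\theta>\Phi$. The scale function $W=W_q$ vanishes on $(-\infty,0)$,
is continuous and strictly increasing on $[0,\infty)$, and satisfies
\begin{equation}\label{laplace}
\int_0^\infty\e^{-sx}W(x)\,\dd x=\frac1{\psi(s)-q},\qquad s>\Phi .
\end{equation}
Set
\[
Z(x)=\e^{\theta x}\Big(1-\kappa\int_0^x\e^{-\theta w}W(w)\,\dd w\Big),
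\qquad x\in\mathbb R .
\]

The following facts are standard; see \citet[Chapter 8]{Kyp14} and
\citet[Section 2]{AIZ16}. Let $\tau_z^+=\inf\{t\ge0:X(t)>z\}$ and
$\tau_0^-=\inf\{t\ge0:X(t)<0\}$. For $z>0$ and $x\le z$,
\begin{align}
\E_x\big[\e^{-q\tau_z^+}\big]&=\e^{-\Phi(z-x)},\label{one}\\
\E_x\big[\e^{-q\tau_z^+};\tau_z^+<\tau_0^-\big]&=W(x)/W(z),\label{up}\\
\E_x\big[\e^{-q\tau_0^-+\theta X(\tau_0^-)};\tau_0^-<\tau_z^+\big]
&=Z(x)-Z(z)W(x)/W(z).\label{down}
\end{align}
Likewise, the time that $\widetilde X$ needs to reach $c$ from $x\le c$ has Laplace
transform $\e^{\theta(x-c)}$ at $q+\lambda$. If $X$ has unbounded variation then
$W(0)=0$, and otherwise $\mathbb P_0(\tau_0^->0)=1$. Finally, $W$ has a finite
right derivative on $(0,\infty)$. Primes denote right derivatives. Comparing
\eqref{one} with \eqref{up} shows that $\e^{-\Phi x}W(x)$ is non-decreasing, so
\begin{equation}\label{growth}
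W'\ge\Phi W\quad\text{on }(0,\infty),\qquad W(\infty)=\infty .
\end{equation}

\subsection{Expected PVs under a barrier strategy}

Following \citet{WYZ}, define
\[
\ell=\kappa A\,W+B\,Z,\qquad\text{where}\quad
A=\int_0^c\e^{-\theta w}W(w)\,\dd w,\quad B=\e^{-\theta c}W(c).
\]
This function is right-continuous on $\mathbb R$ and continuous on $[0,\infty)$,
and $\ell(c)=W(c)>0$.

We shall work with one solvent period at a time. On any filtered space on which
$X$ is a L\'evy process started at $x\ge0$, consider a dividend strategy $D$ and
put
\[
U=X-D,\qquad \tau=\inf\{t\ge0:U(t)<0\},\qquad
\Pi=\int_{[0,\infty)}\e^{-qt}\,\dd D(t).
\]
Call $D$ a \emph{one-period strategy} if $\dd D$ is carried by
$\{t<\tau:U(t)\ge c\}$. In that case, almost surely on $\{\tau<\infty\}$,
\begin{equation}\label{boundary}
U(\tau)\le0\qquad\text{and}\qquad
\ell(U(\tau))=\e^{\theta(U(\tau)-c)}\,\ell(c).
\end{equation}
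The inequality follows from right-continuity. The identity needs only
$W(U(\tau))=0$, which is clear in the case of unbounded variation. In the case of
bounded variation, $U(\tau)=0$ would force $X$ to go below $X(\tau)$ immediately
after $\tau$. This has probability zero by the strong Markov property.

\begin{lem}\label{lem:harm}
Let $z\ge c$, $x\le z$ and $\rho=\tau_0^-\wedge\tau_z^+$. Then
$\e^{-q(t\wedge\rho)}\ell(X(t\wedge\rho))$ is a bounded $\mathbb P_x$-martingale,
and $0\le\ell(x)\le\ell(z)$.
\end{lem}

\begin{proof}
By \eqref{boundary} with $D=0$, or directly if $x<0$, we have
$\ell(X(\tau_0^-))=B\e^{\theta X(\tau_0^-)}$. Hence \eqref{up} and \eqref{down}
give
\[
\E_x\big[\e^{-q\rho}\ell(X(\rho))\big]
=\ell(z)\frac{W(x)}{W(z)}+B\Big(Z(x)-Z(z)\frac{W(x)}{W(z)}\Big)=\ell(x).
\]
The first claim follows from the Markov property. The variable $\ell(X(\rho))$
either equals $\ell(z)$ or lies in $[0,\e^{-\theta c}\ell(c)]$, so the display with
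$x=c$ forces $\ell(z)\ge\ell(c)$. Thus $0\le\ell(X(\rho))\le\ell(z)$, and the
display gives the second claim.
\end{proof}

The next lemma removes the regime switching from the problem.

\begin{lem}\label{lem:periods}
Let $f:\mathbb R\to[0,\infty)$ be a constant multiple of $\ell$ on $(-\infty,c]$.
Suppose that
\begin{equation}\label{period}
\E_x\big[\Pi+\e^{-q\tau}f(U(\tau))\big]\le f(x)
\end{equation}
for all $x>0$ and all one-period strategies. Then every admissible $D$ satisfies
\begin{equation}\label{global}
V_D(x)\le f(x)\quad(x>0),\qquad
\widetilde V_D(x)\le\e^{\theta(x-c)}f(c)\quad(x<c).
\end{equation}
If instead \eqref{period} is an equality for reflection at $d$ and all $x>0$, then
\eqref{global} holds with equality for $D=D_d$.
\end{lem}

\begin{proof}
Let $[S_n,R_n)$, $n\ge0$, be the solvent periods. Their opening surpluses are
$x_n=c$, except that $x_0=x$ for a solvent start. Let $\Pi_n$ be the dividends of
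period $n$, discounted to time $S_n$. Let $H_n$ be the time spent insolvent before
$S_n$, and put $\Gamma_n=\e^{-qS_n-\lambda H_n}$. Averaging over the grace times
shows that the expected PV of $D$ is $\sum_n\E[\Gamma_n\Pi_n]$. The first passage
formula for $\widetilde X$ gives
\begin{equation}\label{gamma}
\E\Gamma_{n+1}
=\E\big[\Gamma_n\e^{-q(R_n-S_n)}\e^{\theta(U(R_n)-c)}\big]
\le\e^{-\theta c}\,\E\Gamma_n .
\end{equation}
Since $\Gamma_n$ is $\mathcal F_{S_n}$-measurable, weighting the probability by
$\Gamma_n$ leaves the increments of $X$ after $S_n$ a L\'evy process with the same
law. We may therefore apply \eqref{period} to period $n$. With \eqref{boundary}
and \eqref{gamma}, this yields
\[
\E[\Gamma_n\Pi_n]\le f(x_n)\,\E\Gamma_n-f(x_{n+1})\,\E\Gamma_{n+1},
\]
with equality in the barrier case. Now sum over $n$, using $\E\Gamma_n\to0$. The
result is $f(x_0)\E\Gamma_0$, and $\E\Gamma_0$ equals $1$ for a solvent start and
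$\e^{\theta(x-c)}$ for an insolvent one.
\end{proof}

\paragraph{Instalments.}
Fix a one-period strategy and $\eps>0$. Put $t_0=0$ and
\[
t_k=\inf\{t\ge0:D(t)>k\eps\}\quad(k\ge1),\qquad
Y_k=X-k\eps,\qquad y_k=Y_k(t_k),\qquad \eta_k=t_{k+1}\wedge\tau .
\]
Thus $Y_k$ is the surplus after $k$ instalments of size $\eps$. Several of the
stopping times $t_k$ may coincide. We record three pathwise facts.
\begin{enumerate}
\item[(i)] \emph{If $k\ge1$ and $t_k<\infty$, then $t_k<\tau$ and
$y_k\ge U(t_k)\ge c$.} Indeed, $\dd D$ charges every interval $[t_k,t_k+\delta)$,
$U$ is right-continuous, and $D(t_k)\ge k\eps$.
\item[(ii)] \emph{We have $U\le Y_k\le U+\eps$ on $[t_k,t_{k+1})$}, because
$k\eps\le D\le(k+1)\eps$ there. In particular $Y_k\ge0$ on $[t_k,\eta_k)$. On
$\{\tau<\infty\}$ the index $N=\sup\{k:t_k<\infty\}$ is finite, and
$U^\eps:=Y_N(\tau)$ lies in $[U(\tau),U(\tau)+\eps]$.
\item[(iii)] \emph{The sum $\Pi^\eps:=\eps\sum_{k\ge1}\e^{-qt_k}$ satisfies
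$\Pi^\eps\le\Pi\le\Pi^\eps+\eps$.} It is a Riemann sum for
$\Pi=\int_0^\infty\exp(-q\inf\{t:D(t)>y\})\,\dd y$, whose integrand is
non-increasing and at most $1$.
\end{enumerate}
For a Borel function $f\ge0$, consider the expected values at the two ends of step
$k$:
\[
m_k=\E_x\big[\e^{-qt_k}f(y_k)\big],\qquad
\widehat m_k=\E_x\big[\e^{-q\eta_k}f(Y_k(\eta_k));\,t_k<\infty\big].
\]
Then $m_0=f(x)$. Splitting according to whether $t_{k+1}$ is finite gives
\begin{equation}\label{step}
\widehat m_k=\E_x\big[\e^{-qt_{k+1}}f(y_{k+1}+\eps)\big]
+\E_x\big[\e^{-q\tau}f(U^\eps);\,N=k\big].
\end{equation}

\begin{proposition}\label{prop:barrier}
For every $d\ge c$ we have $\ell'(d)>0$. Put
\[
v_d(x)=\frac{\ell(x\wedge d)}{\ell'(d)}+(x-d)^+,\qquad x\in\mathbb R .
\]
Then $V_{D_d}(x)=v_d(x)$ for $x>0$, and
$\widetilde V_{D_d}(x)=\e^{\theta(x-c)}v_d(c)$ for $x<c$.
\end{proposition}

\begin{proof}
Take $f=\ell$ and the one-period strategy
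$D(t)=(\sup_{s\le t\wedge\tau}X(s)-d)^+$, with $0<x\le d$. For $k\ge1$, a finite
$t_k$ equals $\tau^+_{d+k\eps}$. Hence $y_k=d$ and
$\E_x\e^{-qt_k}\le\e^{-\Phi k\eps}$, so that $m_k\to0$ and $\E_x\Pi<\infty$. By
(ii), $Y_k$ stays in $[0,d+\eps]$ on $[t_k,\eta_k)$. The strong Markov property,
Lemma \ref{lem:harm} and optional stopping give $\widehat m_k=m_k$. Summing
\eqref{step} over $k\ge0$, we get
\[
\ell(x)=\frac{\ell(d+\eps)-\ell(d)}{\eps}\,\E_x\Pi^\eps
+\E_x\big[\e^{-q\tau}\ell(U^\eps)\big].
\]
Let $\eps\downarrow0$. By (ii), (iii), the right-continuity of $\ell$ and bounded
convergence,
\[
\ell(x)=\ell'(d)\,\E_x\Pi+\E_x\big[\e^{-q\tau}\ell(U(\tau))\big].
\]
The last term is less than $\ell(c)$ by \eqref{boundary}, so taking $x=c$ shows
that $\ell'(d)>0$. Dividing by $\ell'(d)$ gives equality in \eqref{period} for
$f=v_d$. The equality extends to $x>d$, where $x-d$ is paid at once. Now apply
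Lemma \ref{lem:periods}.
\end{proof}

\section{The Optimal Barrier and Its Verification}\label{sec:ver}

In view of Proposition \ref{prop:barrier}, the candidate barrier is the last
minimizer of $\ell'$ on $[c,\infty)$:
\begin{equation}\label{dstar}
d^*=\sup\{d\ge c:\ \ell'(d)\le\ell'(x)\text{ for all }x\ge c\}.
\end{equation}
We say that $\upsilon$ has a \emph{log-convex tail} if
$x\mapsto\log\upsilon(x,\infty)$ is finite and convex on $(0,\infty)$, or if
$\upsilon=0$. This assumption enters only through the following known result,
which is reproved in the appendix.

\begin{lem}[{\citealp[Theorem 1.2]{LR10}}]\label{lem:LR}
If $\upsilon$ has a log-convex tail, then $W\in C^1(0,\infty)$ and $W'$ is
log-convex on $(0,\infty)$.
\end{lem}

\begin{lem}\label{lem:shape}
Suppose that $\upsilon$ has a log-convex tail. Then $d^*$ is finite and minimizes
$\ell'$ on $[c,\infty)$, and $\ell'$ is non-decreasing on $[d^*,\infty)$. If
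$\kappa\le0$, then $d^*=c$.
\end{lem}

\begin{proof}
Suppose that $\kappa>0$. By \eqref{laplace},
$Z(x)=\kappa\int_0^\infty\e^{-\theta y}W(x+y)\,\dd y$. Thus, for $x>0$,
\[
\ell'(x)=\kappa A\,W'(x)+\kappa B\int_0^\infty\e^{-\theta y}W'(x+y)\,\dd y .
\]
This function is convex, and it tends to infinity by \eqref{growth}. The claims
follow.

Suppose that $\kappa\le0$. Since $Z'=\theta Z-\kappa W$, we have on $(0,\infty)$
\begin{equation}\label{three}
\ell'=\theta\ell+|\kappa|\,(B+\theta A-\Phi A)\,W+|\kappa|A\,(\Phi W-W').
\end{equation}
The first term is strictly increasing on $[c,\infty)$ by Proposition
\ref{prop:barrier}. The second is non-decreasing, because integration by parts and
\eqref{growth} give
\[
B+\theta A=W(0)+\int_0^c\e^{-\theta w}W'(w)\,\dd w\ge\Phi A .
\]
For the third, note that the log-convex function $\e^{-\Phi x}W'(x)$ is
non-increasing. Otherwise it would grow at least exponentially, contradicting the
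finiteness of \eqref{laplace} for all $s>\Phi$. So $W''\le\Phi W'$ almost
everywhere, and the locally Lipschitz function $\Phi W-W'$ is non-decreasing. By
\eqref{three}, $\ell'$ is strictly increasing on $[c,\infty)$.
\end{proof}

\begin{thm}[Verification]\label{thm:ver}
Let $f:\mathbb R\to[0,\infty)$ be continuous on $[0,\infty)$ and a constant
multiple of $\ell$ on $(-\infty,c]$. Suppose that
\begin{align}
f(y+\eps)&\ge f(y)+\eps, && y\ge c,\ \eps>0,\label{slope}\\
\E_x\big[\e^{-q(t\wedge\tau_0^-)}f(X(t\wedge\tau_0^-))\big]&\le f(x),
&& x\ge0,\ t\ge0.\label{super}
\end{align}
Then \eqref{global} holds for every admissible strategy.
\end{thm}

\begin{proof}
By the Markov property, the process inside the expectation in \eqref{super} is a
non-negative supermartingale from every starting point. It is right-continuous
because $f$ is continuous on $[0,\infty)$. Fix a one-period strategy. As $Y_k\ge0$
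on $[t_k,\eta_k)$, the strong Markov property at $t_k$ and optional stopping give
$m_k\ge\widehat m_k$. By \eqref{step}, (i) and \eqref{slope},
\[
m_k\ge m_{k+1}+\eps\,\E_x\e^{-qt_{k+1}}
+\E_x\big[\e^{-q\tau}f(U^\eps);\,N=k\big].
\]
Summing over $k\ge0$ gives $f(x)\ge\E_x[\Pi^\eps+\e^{-q\tau}f(U^\eps)]$. Let
$\eps\downarrow0$. Since $f$ is right-continuous, (ii), (iii) and Fatou's lemma
give \eqref{period}. Now apply Lemma \ref{lem:periods}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $q,\lambda,c>0$, and suppose that $\upsilon$ has a log-convex tail. Then the
barrier strategy at the level $d^*$ in \eqref{dstar} is optimal among all
admissible strategies:
\begin{align*}
\sup_DV_D(x)&=V_{D_{d^*}}(x)=v_{d^*}(x), && x>0,\\
\sup_D\widetilde V_D(x)&=\widetilde V_{D_{d^*}}(x)
=\e^{\theta(x-c)}\,W(c)/\ell'(d^*), && x<c .
\end{align*}
\end{thm}

\begin{proof}
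By Proposition \ref{prop:barrier} and Theorem \ref{thm:ver}, it suffices to check
\eqref{slope} and \eqref{super} for $v=v_{d^*}$. The first holds because $d^*$
minimizes $\ell'$, so that $v'\ge1$ on $[c,\infty)$.

For the second, fix $x\ge0$. Put $y=x\vee d^*$ and $g=v-\ell/\ell'(y)$. On
$(-\infty,d^*]$,
\[
g=\Big(\frac1{\ell'(d^*)}-\frac1{\ell'(y)}\Big)\ell
\]
is a non-negative multiple of $\ell$, so $0\le g\le g(d^*)$ there by Lemma
\ref{lem:harm}. On $[d^*,\infty)$ we have $g'=1-\ell'/\ell'(y)$. By Lemma
\ref{lem:shape}, this is non-negative to the left of $y$ and non-positive to the
right. Hence $g(y)=\max_{\mathbb R}g\ge0$. Moreover $g(x)=g(y)$, since both vanish
if $x<d^*$. We have shown that
\begin{equation}\label{touch}
v\le\frac{\ell}{\ell'(y)}+g(x)\quad\text{on }\mathbb R,\qquad g(x)\ge0 .
\end{equation}
Letting $z\to\infty$ in Lemma \ref{lem:harm} and using Fatou's lemma shows that
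$\ell$ satisfies \eqref{super}. So does any non-negative constant. Therefore
\eqref{touch} gives
\[
\E_x\big[\e^{-q(t\wedge\tau_0^-)}v(X(t\wedge\tau_0^-))\big]
\le\frac{\ell(x)}{\ell'(y)}+g(x)=v(x).\qedhere
\]
\end{proof}

\begin{rem}
\citet{WYZ} impose \eqref{extra} because their verification theorem requires $v$
to be non-decreasing. If $\kappa<0$ and $W(0)>0$, this fails, since
$\ell(0)-\ell(0-)=\kappa AW(0)<0$. It can also fail under \eqref{extra}. If
$\kappa<0$ and $X$ has unbounded variation with $\sigma=0$, then $W'(0+)=\infty$
and so $\ell'(0+)=-\infty$. The proof above covers both cases, because it uses only
the bound $0\le\ell\le\ell(d^*)$ on $(-\infty,d^*]$ in place of monotonicity.
\end{rem}

\section{An Illustrative Example}\label{sec:ex}

Let $X$ be a Cram\'er--Lundberg process with premium rate $1$, claim rate $3/2$ and
exponential claims of mean $1/2$. Its L\'evy measure has a log-convex tail. For
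$q=1/2$ we have $\psi(s)-q=(s^2-1)/(s+2)$ and $\Phi=1$. For $x\ge0$,
\[
W(x)=\cosh x+2\sinh x,\qquad Z(x)=W(x)-\frac{3\sinh x}{\theta+2},\qquad
\ell(x)=W(x)-\frac{3\e^{-\theta c}}{\theta+2}\sinh(x-c).
\]
Suppose that reorganization raises the premium rate by $r>\lambda$, so that
$\widetilde\psi(s)=\psi(s)+rs$. Then $\widetilde\psi(1)>q+\lambda$, whence
$\theta<1$ and $\kappa<0$. Since $W(0)=1$, condition \eqref{extra} fails. Theorem
\ref{thm:main} still applies, and $d^*=c$ by Lemma \ref{lem:shape}. It is optimal
to pay out everything above the safety level, and
\[
\sup_DV_D(x)=x-c+
\frac{\cosh c+2\sinh c}{\sinh c+2\cosh c-3\e^{-\theta c}/(\theta+2)},
\qquad x\ge c .
\]

\appendix
\section{Proof of Lemma \ref{lem:LR}}

We regard $W$ as a renewal function with kernel $p(y)=q+\upsilon(y,\infty)$. This
viewpoint is known; see \citet{LR10} and \citet[Section 3]{LP26}. We pass to the
limit in a discrete theorem of \citet{BE53}, whose inductive proof we recall
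first. We use twice that sums of log-convex functions or sequences are log-convex.

\medskip\noindent\emph{Step 1. Let $(f_n)_{n\ge1}$ be positive and log-convex, and
let $u_0=1$ and $u_n=\sum_{j=1}^nf_ju_{n-j}$. Then $(u_n)_{n\ge0}$ is log-convex.}

We have $u_0u_2=f_1^2+f_2\ge u_1^2$. Suppose that $n\ge1$ and
$u_1/u_0\le\dots\le u_{n+1}/u_n=:r$. Put $w_j=ru_{j-1}-u_j$, so that
$w_1,\dots,w_n\ge0$ and $w_{n+1}=0$. The recursion gives
\[
w_{m+1}=\sum_{j=1}^mw_jf_{m+1-j}-f_{m+1},\qquad m\ge1 .
\]
Since $f_{n+2-j}\le(f_{n+2}/f_{n+1})f_{n+1-j}$ for $1\le j\le n$, it follows that
$w_{n+2}\le(f_{n+2}/f_{n+1})w_{n+1}=0$. Thus $u_{n+2}/u_{n+1}\ge r$, which completes
the induction.

\medskip\noindent\emph{Step 2. Passage to the limit.}
The function $p$ is positive, non-increasing and log-convex, and
$\int_0^1yp(y)\,\dd y<\infty$. By Fubini's theorem, for $s>0$,
\[
K(s):=\frac{\psi(s)-q}{s}=\gamma-p(1)+\frac{\sigma^2s}2
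+\int_0^\infty\big(\mathbf 1_{\{y\le1\}}-\e^{-sy}\big)p(y)\,\dd y .
\]
For $\delta=2^{-m}$, put
\[
K_\delta(s)=\gamma-p(1)+\frac{\sigma^2(1-\e^{-s\delta})}{2\delta}
+\delta\sum_{n\ge1}\big(\mathbf 1_{\{n\delta\le1\}}-\e^{-sn\delta}\big)p(n\delta).
\]
Then $K_\delta(s)\to K(s)$ as $\delta\to0$. Indeed, the contribution of $n=1$ is at
most $2s\int_0^\delta yp(y)\,\dd y$. For $n\ge2$ and $(n-1)\delta<y\le n\delta$, the
$n$th summand is bounded in modulus by $2syp(y)$ if $y\le1$ and by $p(1)\e^{-sy}$
if $y>1$. So dominated convergence applies.

Fix $s_0>\Phi$. For small $\delta$ we have $K_\delta(s_0)>0$, and hence
\[
K_\delta(s)=C_\delta\Big(1-\sum_{n\ge1}f_n\e^{-sn\delta}\Big),\qquad C_\delta>0,
\qquad C_\delta f_n=\delta p(n\delta)+\frac{\sigma^2}{2\delta}\mathbf 1_{\{n=1\}} .
\]
The sequence $(f_n)$ is log-convex, since enlarging the first term preserves this
property. Let $(u_n)$ be as in Step 1. For $s\ge s_0$, by \eqref{laplace},
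\[
C_\delta^{-1}\sum_{n\ge0}u_n\e^{-sn\delta}=\frac1{K_\delta(s)}
\longrightarrow\frac1{K(s)}=\int_{[0,\infty)}\e^{-sx}\,W(\dd x).
\]
Convergence of Laplace transforms on a half-line implies convergence of the
distribution functions at continuity points of the limit
\citep[Section XIII.1, Theorem 2a]{Fel71}. So, for dyadic rationals $x,h>0$,
\[
W(x+h)-W(x)=\lim_{\delta\to0}C_\delta^{-1}\sum_{j=1}^{h/\delta}u_{x/\delta+j}.
\]
By Step 1, each sum is log-convex in the integer $x/\delta$. Hence
$x\mapsto W(x+h)-W(x)$ is midpoint log-convex on the positive dyadic rationals, and
log-convex on $(0,\infty)$ by continuity. Divide by $h$ and let $h\downarrow0$. The
right derivative $W'$, which is positive by \eqref{growth}, is then log-convex. In
particular it is continuous, so $W\in C^1(0,\infty)$.\qed

\end{document}
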